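# Combinatorial Auctions with Interdependent Valuations: Optimal Prior-Free Guarantees at Sincere Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider combinatorial auctions in which an agent's value for a bundle is a monotone function of all agents' signals. Eden, Feldman, Fiat, Goldner and Karlin gave an ex-post incentive compatible 4-approximation to welfare for publicly known valuations that are submodular over signals (SOS) and separable. They asked whether separability is needed, and which other classes of valuations admit good mechanisms.

We study both questions for Bayes–Nash equilibria. An equilibrium of our auction is *sincere* if the reports that cannot affect their sender's allocation or payment are truthful. We prove the following.

(i) There is an auction that obtains 1/4 of the optimal expected welfare at every sincere equilibrium, for all SOS valuations. Separability is not needed, items may be complements, and signals may be multi-dimensional and arbitrarily correlated. The auction uses neither the prior nor the valuation functions, never runs a deficit, and lets agents abstain for free. It is not ex-post incentive compatible.

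(ii) We determine the optimal worst-case guarantee for every *convex class* of valuations (roughly, a class closed under sums and under renaming, dropping and adding signals). Our auction attains it at sincere equilibria by changing only a sampling rate. No mechanism guarantees more, even at its best equilibrium and with a known independent prior.

(iii) For public separable valuations, the same guarantee is the optimum for ex-post incentive compatible mechanisms. The optimal ratio is 4 for SOS and $4\sqrt d$ for $d$-SOS.

## 1 Introduction

When every bidder knows what each bundle is worth to her, the VCG mechanism allocates efficiently. It needs no prior, accepts arbitrary valuations over bundles, and never loses money.

Bidders often lack this knowledge. A firm bidding on oil tracts would revise its values if it saw its rivals' surveys. The interdependent values model of Milgrom and Weber [1982] describes such markets:

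- Agent $i$ privately observes a *signal* $s_i$, which may have many coordinates.
- Her *value* for a bundle $T$ is $v_{iT}(\mathbf s)$, where $\mathbf s=(s_1,\dots,s_n)$.

This paper asks how much of what VCG offers survives in this model.

### 1.1 Maximizing Social Welfare

With multi-dimensional independent signals, full efficiency is generically impossible even in Bayes–Nash equilibrium [Jehiel and Moldovanu, 2001]. Eden, Feldman, Fiat, Goldner and Karlin [2019], henceforth EFFGK, showed that approximation is possible when signals have diminishing returns. They call such valuations *submodular over signals* (SOS).

Their Random-Sampling VCG mechanism splits the agents at random into sets $A$ and $B$. Agents in $A$ receive nothing. The items go to $B$ so as to maximize the sum of the values
$$w_i(T)=v_{iT}(s_i,\mathbf s_A,\mathbf 0).$$
We call $w_i$ the *floor* of agent $i$, since her true value is at least this large. Their key lemma says that under SOS the floor is, in expectation, at least half the true value. This gives a 4-approximation.

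Their payments require two further assumptions. The seller must know the valuation functions. These functions must also be *separable*: a function of the agent's own signal plus a function of the other signals.

### 1.2 Research Problems

We address two questions that EFFGK leave open.

1. Can welfare be approximated in general combinatorial auctions without separability?
2. Which classes of valuations admit an approximation, and what is the best ratio for each?

Separability excludes some of the simplest SOS valuations.

**Example 1.1.** Each firm $j$ has an estimate $s_{jT}$ of the oil in the tracts $T$. The valuations $\max_j s_{jT}$ and $\sqrt{\sum_j s_{jT}}$ are SOS, and neither is separable.

A natural attempt is to announce the signals of $A$ and run a standard auction among $B$. When items are complements, this has bad equilibria even with private values, as the following well-known example shows.

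**Example 1.2.** Each of $m$ small agents wants a different item and values it at 1. Two large agents value only the set of all $m$ items, at 1. In the first-price auction, it is an equilibrium for the large agents to bid 1 and the small agents to bid 0. The welfare is 1, and the optimum is $m$.

### 1.3 Our Results and Techniques

We introduce the Random-Sampling Floor auction (RS-F). Agents in $A$ announce their signals. Each agent in $B$ reports her floor and, separately, submits a bid or abstains. The bids determine the allocation. An agent's floor is used only to compute the payments of the others.

Announcements and floors thus have no effect on the agent who sends them. An equilibrium is *sincere* if these reports are truthful. Bids are fully strategic, and overbidding is allowed.

**Theorem 4.1** (see Section 4). RS-F never runs a deficit. For arbitrary monotone valuations and any common prior, every sincere Bayes–Nash equilibrium has expected welfare at least the expected optimal welfare of the floors.

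So the welfare that Random-Sampling VCG guarantees can be guaranteed without separability and without knowing the valuation functions.

For the second question, let $f(C)$ be an agent's value for a bundle when only her own signal and those of $C$ are kept. Normalize her full value to 1. Let $\varphi_f(a)$ be the expectation of $f(C)$ when each other agent is in $C$ independently with probability $a$. For a class $\mathcal F$ of such functions, put
$$\rho(\mathcal F)=\inf_{f\in\mathcal F}\ \max_{0\le a\le1}\ (1-a)\,\varphi_f(a).$$

**Theorems 4.2 and 5.1** (see Sections 4 and 5). Let $\mathcal F$ be a convex class (Definition 2.2). With a suitable random sampling rate, RS-F obtains a $\rho(\mathcal F)$ fraction of the optimal expected welfare at every sincere equilibrium. No larger fraction can be guaranteed for all numbers of agents and items, by any equilibrium of any mechanism.

In particular, a convex class admits a constant approximation if and only if a version of EFFGK's key lemma holds for it (Corollary 5.2).

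The lower bound uses public separable valuations. For these, the ratio $1/\rho(\mathcal F)$ is also attained by an ex-post incentive compatible and individually rational (IC-IR) mechanism (Corollary 5.3). This settles two more open problems of EFFGK under their own solution concept. Their factor 4 for separable combinatorial auctions is optimal, and the right dependence on $d$ for their relaxation $d$-SOS is $\Theta(\sqrt d)$.

| Dependence on signals | Optimal ratio $1/\rho$ | Probability of joining $A$ |
|---|---|---|
| additive, SOS, or subadditive | $4$ | $1/2$ |
| $d$-SOS | $4\sqrt d$ | $1/2$ or $1-\frac1{2\sqrt d}$, chosen by one fair coin |
| $k$-self-bounding, $k\ge1$ an integer | $(k+1)^{k+1}/k^k$ | $k/(k+1)$ |

*Table 1: Optimal ratios for combinatorial auctions (Theorem 6.1). They hold at sincere equilibria in general, and ex post for public separable valuations. For separable $d$-SOS valuations, EFFGK's bounds were $2(d+1)$ and $\Omega(\sqrt d)$.*

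#### 1.3.1 Intuition for results

Let $F(y)$ be the optimal welfare for a profile $y$ of valuations. A first-price auction with bids $b$ collects $F(b)$. Suppose that agent $i$, on bidding $x$, also receives the rebate
$$F(b_1,\dots,b_{i-1},x,w_{i+1},\dots)-F(b_1,\dots,b_{i-1},0,w_{i+1},\dots).$$
Her own floor report does not appear here. If she bids her floor, she never pays more for a bundle than it is worth, so her utility is at least her rebate.

Add these utilities to the revenue. The sum telescopes to $F(w)$. Thus the gain from *all* agents switching to their floors has been divided among *unilateral* deviations, which removes the coordination failure of Example 1.2.

With complements, these rebates can exceed the money collected. Our Key Lemma (Lemma 3.1) repairs this. It gives weights on the hybrids of bids and floors for which the sum is still $F(w)$, while the seller's net revenue is a nonnegative combination of VCG revenues.

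For the lower bound, we use many competing groups and make good news rare. An agent with good news for her group has a slightly lower value herself. In equilibrium, she cannot then be served noticeably more often when she has good news. Hence almost every agent in the winning group supplies either good news or demand, but not both. This forces the trade-off $(1-a)\varphi_f(a)$ on every mechanism.

#### 1.3.2 Additional remarks

RS-F is not ex-post IC, and we do not address the ex-post version of the separability question. Sincere equilibria exist when types and bids are finite, and they yield Bayesian IC mechanisms with the same guarantee (Proposition 4.3). Some condition like sincerity is unavoidable in our model (Remark 4.4).

Individual rationality in RS-F is interim. A losing bidder may be paid or charged, although the net total paid to the seller is never negative. Appendix A gives a variant in which only winners pay and nobody is paid, at the cost of another factor of 4.

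### 1.4 More on Related Work

For one item, single-dimensional signals and public SOS valuations, Feldman [2026] shows that the optimal universally truthful ratio is 3. For one item and private valuation functions, Eden et al. [2023] give a constant ratio for SOS and $O(k)$ for $k$-self-bounding valuations. Eden et al. [2024] improve the constant to 5. The truthful online matching mechanism of Feldman et al. [2025] assumes separability. Eden et al. [2021] bound the price of anarchy of simple auctions for one item and for unit-demand agents, under no-overbidding, approximate single-crossing and further conditions.

Several of our ingredients come from earlier work.

- The random partition and the floors are from EFFGK. Similar partitions appear in impartial selection [Alon et al., 2011; Cembrano et al., 2024].
- Announcing information before an auction appears in McLean and Postlewaite [2015], for informationally small agents.
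- Reports that affect only other agents' transfers are used by Mezzetti [2004]. His agents report payoffs observed after the allocation. Ours observe nothing of that kind.
- Telescoping transfers go back to Shapley [1953] and, with a known prior, Crémer and Riordan [1985].
- The step from a pointwise inequality to equilibria is a smoothness argument [Syrgkanis and Tardos, 2013]. It tolerates correlation because the deviation uses only the deviator's information [Lucier and Paes Leme, 2011]. Brooks and Du [2025] survey guarantees that hold across information structures.

To our knowledge, the rebate identity and the characterization by $\rho$ are new.

## 2 Model and Definitions

### 2.1 Combinatorial Valuations with Interdependent Signals

There are $n$ agents and $m$ items. An allocation gives the agents disjoint bundles, and items may remain unsold. Each signal $s_i$ lies in an arbitrary set with a distinguished element $0$. Values satisfy $v_{iT}(\mathbf s)\ge0$ and $v_{i\emptyset}=0$. We write $\mathrm{OPT}$ for the maximum welfare at the true values.

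**Definition 2.1 (Signal functions).** The *signal function* of agent $i$ for bundle $T$ at profile $\mathbf s$ is
$$C\mapsto v_{iT}(s_i,\mathbf s_C,\mathbf 0),\qquad C\subseteq[n]\setminus\{i\},$$
where signals outside $C\cup\{i\}$ are replaced by 0. Valuations are *monotone* if all signal functions are nondecreasing in $C$.

We assume monotonicity throughout. Both combinatorial models of EFFGK are special cases. In their multi-dimensional model, $s_i$ has a coordinate $s_{iT}$ for each bundle. The value $v_{iT}$ depends only on $(s_{1T},\dots,s_{nT})$ and is strictly increasing in $s_{iT}$.

### 2.2 Mechanisms and Equilibria

The *type* of agent $i$ consists of her signal, her valuation function, and any other information she holds. Types are drawn from a common prior and may be correlated. Utility is value minus payment.

A *Bayes–Nash equilibrium* is a profile of possibly randomized strategies from which no agent can deviate to increase her expected utility. Values, bids and payments are assumed to have finite expectations.

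A *profile* $y$ on a set $B$ of agents gives each $i\in B$ either a valuation $y_i:2^{[m]}\to\mathbb R_{\ge0}$ with $y_i(\emptyset)=0$, or the symbol $\bot$. Agent $i$ is *present* if $y_i\ne\bot$. Let $F(y)$ be the maximum of $\sum_i y_i(T_i)$ over allocations to the present agents. In particular, $F(\bot,\dots,\bot)=0$.

### 2.3 Classes of Valuations

**Definition 2.2 (Convex class).** A family $\mathcal F$ of nonnegative nondecreasing set functions on finite ground sets is a *convex class* if:

- on each ground set, it contains the nonnegative constants and is closed under nonnegative linear combinations;
- it is closed under renaming elements, restricting to a smaller ground set, and adding elements that the function ignores.

Valuations are *$\mathcal F$ over signals* if all their signal functions belong to $\mathcal F$.

Write $f(j\mid C)=f(C\cup\{j\})-f(C)$. Each condition below defines a convex class, for $d,k\ge1$.

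- *Additive:* $f(j\mid C)$ is the same for all $C\not\ni j$.
- *$d$-submodular:* $f(j\mid C')\le d\,f(j\mid C)$ whenever $C\subseteq C'$ and $j\notin C'$.
- *Subadditive:* $f(C\cup C')\le f(C)+f(C')$.
- *$k$-self-bounding:* $\sum_{j\in C}f(j\mid C\setminus\{j\})\le k f(C)$ for all $C$.

The $d$-SOS valuations of EFFGK are $d$-submodular over signals, and SOS is the case $d=1$.

Call $f$ on ground set $U$ *normalized* if $f(U)=1$. Let $\varphi_f(a)=\mathbb E f(C)$, where $C$ contains each element independently with probability $a$. Define
$$\rho_f=\max_{a\in[0,1]}(1-a)\varphi_f(a),\qquad \rho(\mathcal F)=\inf\{\rho_f: f\in\mathcal F\text{ normalized}\}.$$

### 2.4 A useful fact about sampling

Let $\lambda$ be a distribution on $[0,1]$. A *$\lambda$-partition* draws $a\sim\lambda$, puts each agent in $A$ independently with probability $a$, and puts the rest in $B$. The floor of $i\in B$ is $w_i(T)=v_{iT}(s_i,\mathbf s_A,\mathbf 0)$.

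**Lemma 2.1.** For every convex class $\mathcal F$ there is a distribution $\lambda$ such that
$$\mathbb E_{a\sim\lambda}\big[(1-a)\varphi_f(a)\big]\ge\rho(\mathcal F)\quad\text{for all normalized }f\in\mathcal F.\tag{1}$$
For any such $\lambda$, any valuations that are $\mathcal F$ over signals, and any signal profile, a $\lambda$-partition satisfies $\mathbb E F(w)\ge\rho(\mathcal F)\cdot\mathrm{OPT}$.

*Proof.* Let $\mathcal K\subseteq C[0,1]$ consist of the functions $(1-a)\varphi_f(a)$ for normalized $f\in\mathcal F$. This set is convex, because two members of $\mathcal F$ can be placed on a common ground set and averaged. It is disjoint from the open convex set $\mathcal O=\{h:\max h<\rho(\mathcal F)\}$.

By the Hahn–Banach and Riesz theorems, some nonzero signed measure $\lambda$ satisfies $\int g\,d\lambda\ge\int h\,d\lambda$ for all $g\in\mathcal K$ and $h\in\mathcal O$. Since $\mathcal O$ is closed under subtracting nonnegative functions, $\lambda$ is nonnegative. Scale it to a probability measure. Taking constant functions $h$ increasing to $\rho(\mathcal F)$ gives (1).

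For the second claim, let $(T_i^*)$ be an optimal allocation, and let $f_i$ be the signal function of $i$ for $T_i^*$. Giving $T_i^*$ to each $i\in B$ is feasible. Hence
$$\mathbb E F(w)\ge\sum_i\mathbb E_{a\sim\lambda}\big[(1-a)\varphi_{f_i}(a)\big]\ge\rho(\mathcal F)\sum_i v_{iT_i^*}(\mathbf s).\qquad\blacksquare$$

## 3 The Key Lemma

Fix a set $B$ of $N\ge1$ agents and two profiles $w,b$ on $B$, with every agent present in $w$. Let $P=\{i:b_i\ne\bot\}$. We call the agents in $P$ *bidders* and the others *abstainers*.

For $J\subseteq B$, the *hybrid* $y^J$ equals $b$ on $J$ and $w$ outside $J$. We attach five counts to $J$:
$$j=|J\cap P|,\qquad z=|J\setminus P|,\qquad t=j+z,\qquad r=N-t,\qquad q=j+r.$$
Thus $q=N-z$ is the number of agents present in $y^J$. Define
$$c(z,j)=\begin{cases}\dfrac{j}{q(q-1)\binom{N-1}{t-1}}&\text{if }j\ge1\text{ and }r\ge1,\\[2mm]0&\text{otherwise.}\end{cases}$$
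For $t\le N-1$, define
$$\alpha(z,j)=\begin{cases}\dfrac{t+Nj}{t\,q(q+1)\binom{N-1}{t}}&\text{if }t\ge1,\\[2mm]1/N&\text{if }t=0,\end{cases}\qquad\qquad\beta(z,j)=c(z,j)+c(z,j+1).$$
In each coefficient, $t,r,q$ are computed from that coefficient's own arguments. We write $c(J),\alpha(J),\beta(J)$ for the values at the counts of $J$.

The *rebate* of agent $i$ for a valuation $x$ is
$$Q_i(x)=\sum_{J\subseteq B\setminus\{i\}}\Big[\alpha(J)\,F(x,y^J_{-i})-\beta(J)\,F(\bot,y^J_{-i})\Big].\tag{2}$$
The function $Q_i(\cdot)$ depends on neither $w_i$ nor $b_i$.

**Lemma 3.1.** For all $w$ and $b$,
$$F(b)-\sum_{i\in P}Q_i(b_i)\;=\;F(w)-\sum_{i\in B}Q_i(w_i)\;\ge\;0.$$

*Proof.* For a profile $y$ with $q$ agents present, its VCG revenue is
$$D(y)=\sum_{i\text{ present}}F(\bot,y_{-i})-(q-1)F(y).$$
If $(T_i)$ is optimal for $y$, then $F(\bot,y_{-i})\ge F(y)-y_i(T_i)$. Summing over the present agents gives $D(y)\ge0$. It therefore suffices to show that both sides of the claimed equality equal
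$$R=\sum_{J\subseteq B}c(J)\,D(y^J).$$

**Step 1: two identities.** We claim that whenever $q\ge1$,
$$j\,\alpha(z,j-1)=(q-1)c(z,j)-z\,c(z-1,j)+\mathbf 1[r=0],\tag{3}$$
$$r\,\alpha(z,j)=(q-1)c(z,j)+z\,c(z-1,j+1)+\mathbf 1[t=0].\tag{4}$$
A term whose multiplier $j$, $r$ or $z$ is zero is omitted. For $t\ge1$, put $K=\binom{N-1}{t-1}$.

Consider (3). If $j=0$, then $r=q\ge1$ and all terms vanish. If $j\ge1$, then
$$(q-1)c(z,j)+\mathbf 1[r=0]=\frac{j}{qK}.$$
This includes the case $r=0$, where $q=j$ and $K=1$. For $t=1$, both sides of (3) are now $1/N$. For $t\ge2$, the definitions give
$$\alpha(z,j-1)=\frac{t-1+N(j-1)}{(t-1)q(q+1)K},\qquad z\,c(z-1,j)=\frac{zj(r+1)}{(t-1)q(q+1)K}.$$
After clearing denominators, (3) becomes
$$N(j-1)=(t-1)q-z(r+1).$$
Since $t-1=z+(j-1)$ and $q-(r+1)=j-1$, the right side is $(j-1)(q+z)=N(j-1)$.

Consider (4). If $r=0$, all terms vanish. If $t=0$, both sides are 1. Otherwise $t\binom{N-1}{t}=rK$, and (4) reads
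$$\frac{t+Nj}{q(q+1)K}=\frac{j}{qK}+\frac{z(j+1)}{q(q+1)K}.$$
This holds because $j(q+1)+z(j+1)=Nj+t$.

**Step 2: expanding the sums.** Put
$$H=\sum_{i\in P}\ \sum_{J\subseteq B\setminus\{i\}}\beta(J)\,F(\bot,y^J_{-i}).$$
We sort the terms $F(\bot,y^J_{-i})$ of $R$ by the agent removed.

- A bidder $i$ is present in every hybrid. Removing her from $y^J$ and from $y^{J\cup\{i\}}$ gives the same profile. By the definition of $\beta$, these terms add up to $H$.
- An abstainer $i$ is present in $y^J$ exactly when $i\notin J$. Removing her then gives $y^{J\cup\{i\}}$.

Therefore
$$R=H+\sum_{J\subseteq B}\big[z\,c(z-1,j)-(q-1)c(z,j)\big]F(y^J).\tag{5}$$
For $i\notin J$ we have $(b_i,y^J_{-i})=y^{J\cup\{i\}}$ and $(w_i,y^J_{-i})=y^J$. Collecting terms in (2) in the same way gives
$$\sum_{i\in P}Q_i(b_i)=-H+\sum_{J\subseteq B}j\,\alpha(z,j-1)\,F(y^J),\tag{6}$$
$$\sum_{i\in B}Q_i(w_i)=-H+\sum_{J\subseteq B}\big[r\,\alpha(z,j)-z\,\beta(z-1,j)\big]F(y^J).\tag{7}$$
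Hybrids with $q=0$ have $F(y^J)=0$ and can be ignored.

Add (5) and (6). By (3), the coefficient of $F(y^J)$ is $\mathbf 1[r=0]$, so the total is $F(y^B)=F(b)$.

Add (5) and (7). By (4) and the definition of $\beta$, the coefficient is $\mathbf 1[t=0]$, so the total is $F(y^\emptyset)=F(w)$. $\blacksquare$

## 4 Combinatorial Auctions without Separability

The auction has one parameter, the distribution $\lambda$.

**Random-Sampling Floor auction (RS-F):**

- Draw a $\lambda$-partition $(A,B)$ and make it public.
- Each agent in $A$ publicly announces a signal. She receives nothing and pays nothing.
- Simultaneously, each $i\in B$ submits a valuation $w_i$ as her floor, and a bid $b_i$ that is a valuation or $\bot$.
- Choose an allocation $(T_i)$ to the bidders that attains $F(b)$. Ties are broken using the bids only.
- Bidder $i$ pays $b_i(T_i)-Q_i(b_i)$, with $Q_i$ as in (2). An abstainer receives nothing and pays nothing.

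**Definition 4.1 (Sincere equilibrium).** A Bayes–Nash equilibrium of RS-F is *sincere* if every agent in $A$ announces her true signal, and every $i\in B$ then reports $w_i(T)=v_{iT}(s_i,\mathbf s_A,\mathbf 0)$.

Each agent computes her own floor. The seller only relays the announcements, and needs no knowledge of the valuation functions.

**Theorem 4.1.** For every $\lambda$, all monotone valuations and every prior, RS-F has the following properties.

(a) The sum of the payments is nonnegative, whatever the agents submit.

(b) An agent's announcement or floor report has no effect on her own allocation or payment.

(c) Every sincere equilibrium has expected welfare at least $\mathbb E F(w)$.

*Proof.* The revenue is $R=F(b)-\sum_{i\in P}Q_i(b_i)$, so (a) follows from Lemma 3.1.

For (b), an agent in $A$ always has the same outcome. For $i\in B$, neither the allocation nor $Q_i(\cdot)$ depends on $w_i$, and no other agent sees $w_i$ before acting.

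For (c), fix a sincere equilibrium, and let $u_i$ be the realized utility of agent $i$. Let $u_i'$ be her utility if she alone deviates by bidding her floor whenever she is in $B$. She has the information needed to do so, and the deviation changes nobody else's submissions.

If $i\in A$, then $u_i'=0$. If $i\in B$ and the deviation wins her the bundle $T$, then monotonicity gives
$$u_i'=v_{iT}(\mathbf s)-w_i(T)+Q_i(w_i)\ge Q_i(w_i).$$
By Lemma 3.1, every realization satisfies
$$R+\sum_i u_i'\ge F(w).\tag{8}$$
In equilibrium, $\mathbb E u_i\ge\mathbb E u_i'$. The welfare equals $R+\sum_i u_i$, so taking expectations in (8) proves (c). $\blacksquare$

**Theorem 4.2.** Let $\mathcal F$ be a convex class, and let $\lambda$ satisfy (1). For every prior over valuations that are $\mathcal F$ over signals, every sincere equilibrium of RS-F has expected welfare at least $\rho(\mathcal F)\cdot\mathbb E[\mathrm{OPT}]$.

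*Proof.* Combine Theorem 4.1(c) with Lemma 2.1. $\blacksquare$

Theorem 4.1 is also useful without sampling. Suppose that $v_{iT}(s_i,\mathbf 0)\ge(1-\varepsilon)v_{iT}(\mathbf s)$ always holds. With $A=\emptyset$, every sincere equilibrium obtains a $1-\varepsilon$ fraction of the optimum.

Both theorems remain true if bids are restricted to a menu containing $\bot$ and all possible floors. When values are integers below a known cap, the menu of all such valuations is finite and suffices.

**Proposition 4.3.** If there are finitely many types and the menu is finite, a sincere equilibrium exists. Consequently, for every finitely supported prior over valuations that are $\mathcal F$ over signals, some direct mechanism is Bayesian IC and interim IR, never runs a deficit, and obtains $\rho(\mathcal F)\cdot\mathbb E[\mathrm{OPT}]$.

*Proof.* Fix announcements and floors to be sincere. The choice of bids is then a finite game, so it has a mixed equilibrium. By Theorem 4.1(b), this remains an equilibrium when agents may also change their announcements and floors.

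The direct mechanism asks for types and plays this equilibrium on the agents' behalf. A misreport amounts to a deviation in RS-F, so it is not profitable. Every type can secure utility 0 by abstaining, which gives interim IR. $\blacksquare$

**Remark 4.4 (The need for sincerity).** Sell one item to agents $0,1,\dots,n$. Agent 0 has value 0, and her signal is a uniformly random standard basis vector of $\mathbb R^n$. Agent $i\ge1$ has no information, and her value is the $i$th coordinate of that signal. These valuations are additive over signals.

In any finite mechanism, take an equilibrium of the game in which agent 0 does not see her signal. It remains an equilibrium when she does, because her payoff does not depend on the signal. Its expected welfare is at most $1/n$, while $\mathrm{OPT}=1$. Thus a constant guarantee for all equilibria requires some assumption on how indifferent agents behave.

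**Remark 4.5 (Computation).** As stated, RS-F is not a polynomial-time mechanism. However, the equality in Lemma 3.1 holds for any function $F$ with $F(\bot,\dots,\bot)=0$, and $D\ge0$ also holds for the value of the configuration LP. Suppose a rounding scheme recovers a $\gamma$ fraction of that value in expectation. One may then let $F$ be $\gamma$ times the LP value, allocate by rounding, and replace (2) by an unbiased estimate from one sampled $J$. The same proof gives $\gamma$ times the welfare guarantee, with no deficit in expectation.

## 5 A Matching Lower Bound

The next theorem places no budget or participation constraint on the mechanism, which may know the prior and the valuation functions.

**Theorem 5.1.** For every convex class $\mathcal F$ and every $\varepsilon>0$, there is a combinatorial auction with public separable valuations that are $\mathcal F$ over signals, and with independent types, two per agent, in which every Bayes–Nash equilibrium of every mechanism has expected welfare at most $(\rho(\mathcal F)+\varepsilon)\,\mathbb E[\mathrm{OPT}]$.

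*Proof.* Choose a normalized $f\in\mathcal F$ with $\rho_f\le\rho(\mathcal F)+\varepsilon/2$. Let $U$ be its ground set and $u=|U|$. Let $L>u$ be a large integer.

**The instance.** There are $M$ groups of $L+1$ agents, so $n=M(L+1)$. We choose $M$ below. The items are the functions $x:[M]\to[L+1]$. If $i$ is the $h$th member of group $g$, her target bundle is
$$T_i=\{x:x(g)=h\}.$$
Targets within a group are disjoint, and targets from different groups intersect. Call $i$ *served* if she receives $T_i$. In any allocation, all served agents belong to one group.

Agent $i$ has an independent type $\sigma_i\in\{0,1\}$, equal to 1 with probability $\pi=1/(L+1)$. Her signal has coordinates
$$s_{iT_i}=1-\sigma_i,\qquad s_{iT_j}=\sigma_i\ \text{ for each other member $j$ of her group.}$$
All other coordinates are 0.

Take a uniformly random injection from $U$ into a set of $L$ agents, of whom $\ell$ are marked. Let $\psi(\ell)$ be the expected value of $f$ on the preimage of the marked agents. Thus $0\le\psi\le\psi(L)=1$.

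Let $\ell_i$ count the other members $j$ of $i$'s group with $s_{jT_i}=1$. Define
$$v_{iT_i}(\mathbf s)=\psi(\ell_i)+\frac{s_{iT_i}}{L},\qquad v_{iT}(\mathbf s)=\frac{s_{iT}}{nL}\quad\text{for }T\ne T_i,\emptyset.$$
These valuations are separable and belong to EFFGK's multi-dimensional model, with binary coordinates. Each signal function is a constant, or a constant plus an average of renamed restrictions of $f$. Hence it lies in $\mathcal F$.

Choose $M$ so large that, with probability at least $L/(L+1)$, some group has only agents of type 1. Serving that group gives welfare $L+1$. Therefore $\mathbb E[\mathrm{OPT}]\ge L$.

**Few agents of type 1 are served.** Fix a mechanism and an equilibrium. Suppose that agent $i$ plays the strategy of type $\sigma$. Let $x_i(\sigma)$ be the probability that she is served, and put
$$G_i(\sigma)=\mathbb E\big[\psi(\ell_i)\,\mathbf 1[i\text{ is served}]-i\text{'s payment}\big].$$
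By independence, neither quantity depends on her true type.

Bundles other than $T_i$ are worth 0 to type 0 and at most $1/(nL)$ to type 1. Since neither type gains by imitating the other,
$$G_i(0)+\frac{x_i(0)}L\ge G_i(1)+\frac{x_i(1)}L,\qquad G_i(1)+\frac1{nL}\ge G_i(0).$$
Adding these gives $x_i(1)\le x_i(0)+1/n$. The overall probability $\bar x_i$ that $i$ is served is an average of $x_i(0)$ and $x_i(1)$, so also $x_i(1)\le\bar x_i+1/n$.

At most $L+1$ agents are ever served, so $\sum_i\bar x_i\le L+1$. The expected number of served agents of type 1 is therefore
$$\pi\sum_i x_i(1)\le\pi(L+2)\le2.$$
Each of them has value at most 1.

**Served agents of type 0.** Put $a=\ell/L$. Under a uniformly random *function* from $U$ to the $L$ agents, the preimage of the marked agents contains each element independently with probability $a$. This function fails to be injective with probability at most $u^2/(2L)$. Hence
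$$\psi(\ell)\le\varphi_f(a)+\frac{u^2}{2L}.$$
Suppose that an agent of type 0 is served, and that her group has $\ell\le L$ agents of type 1. Then the total value of the served agents of type 0 is at most
$$(L+1-\ell)\Big(\psi(\ell)+\frac1L\Big)\le\big(L(1-a)+1\big)\varphi_f(a)+u^2+2\le L\rho_f+u^2+3.$$

**Conclusion.** Agents who are not served contribute at most $1/L\le1$ in total. The expected welfare is thus at most $L\rho_f+u^2+6$. Since $\mathbb E[\mathrm{OPT}]\ge L$, taking $L\ge2(u^2+6)/\varepsilon$ completes the proof. $\blacksquare$

The bound also holds with free disposal. Give agent $i$ the value $v_{iT_i}$ for every superset of $T_i$ and 0 for other bundles. Call her served if she receives a superset of $T_i$. The proof is unchanged.

**Corollary 5.2.** For a convex class $\mathcal F$, the following are equivalent.

(a) For every finitely supported prior over valuations that are $\mathcal F$ over signals, some mechanism has an equilibrium with a constant fraction of the optimal expected welfare, the constant depending only on $\mathcal F$.

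(b) There are $a<1$ and $\kappa>0$ with $\varphi_f(a)\ge\kappa$ for all normalized $f\in\mathcal F$.

*Proof.* By Proposition 4.3 and Theorem 5.1, (a) holds exactly when $\rho=\rho(\mathcal F)$ is positive. If (b) holds, then $\rho\ge(1-a)\kappa>0$.

Conversely, let $\rho>0$. Each normalized $f$ has a point $a_f$ with $(1-a_f)\varphi_f(a_f)\ge\rho$. Both factors are at most 1, so $a_f\le1-\rho$ and $\varphi_f(a_f)\ge\rho$. Since $\varphi_f$ is nondecreasing, $\varphi_f(1-\rho)\ge\rho$. $\blacksquare$

We next turn to ex-post incentives. In the proofs of their Theorems 4.1 and 5.1, EFFGK show the following for every fixed partition $(A,B)$. With suitable payments, maximizing the total floor value among $B$ is ex-post IC-IR in two settings with public valuations:

- single-parameter downward-closed settings with single-dimensional signals;
- their multi-dimensional model with separable valuations.

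Neither incentive argument uses submodularity. A lottery over such mechanisms is called *universally* ex-post IC-IR.

**Corollary 5.3.** Let $\mathcal F$ be a convex class. In both settings above, if valuations are $\mathcal F$ over signals, a universally ex-post IC-IR mechanism obtains expected welfare at least $\rho(\mathcal F)\cdot\mathrm{OPT}$ at every signal profile. In the second setting, no ex-post IC mechanism guarantees a larger fraction, even if it is IC only in expectation.

*Proof.* Run EFFGK's mechanisms on a $\lambda$-partition and apply Lemma 2.1. Its proof covers both settings, since it uses only that removing winners preserves feasibility. Truthful reporting in an ex-post IC mechanism is a Bayes–Nash equilibrium, so Theorem 5.1 gives the last claim. $\blacksquare$

## 6 Results for SOS, $d$-SOS and Other Classes

**Theorem 6.1.** The following hold, and the sampling rates of Table 1 satisfy (1).

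(a) The additive, submodular and subadditive classes have $\rho=1/4$.

(b) For real $d\ge1$, the $d$-submodular class has $\rho=1/(4\sqrt d)$.

(c) For integer $k\ge1$, the $k$-self-bounding class has $\rho=k^k/(k+1)^{k+1}$.

*Proof.* Let $f$ be normalized on $U$, and write $\varphi=\varphi_f$. Let $C_a$ contain each element independently with probability $a$. Differentiating gives
$$\varphi'(a)=\sum_{j\in U}\mathbb E\,f\big(j\mid C_a\setminus\{j\}\big).\tag{9}$$

(a) All three classes consist of subadditive functions, so $f(C)+f(U\setminus C)\ge1$. This gives $\varphi(1/2)\ge1/2$, as in EFFGK's key lemma. In the other direction, the additive function $\mathbf 1[1\in C]$ has $\varphi(a)=a$ and $\rho_f=1/4$.

(b) For $a\le a'$, couple the random sets so that $C_a\subseteq C_{a'}$. Then (9) gives $\varphi'(a')\le d\,\varphi'(a)$. Averaging over $a\in[0,1/2]$ yields
$$\varphi'(a')\le2d\,\varphi(1/2)\qquad\text{for all }a'\ge1/2.$$
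Put $\delta=1/(2\sqrt d)\le1/2$. Integrating over $[1-\delta,1]$ gives
$$1\le\varphi(1-\delta)+\sqrt d\,\varphi(1/2).$$
If $a$ is $1-\delta$ or $1/2$ with equal probability, then
$$\mathbb E\big[(1-a)\varphi(a)\big]=\frac\delta2\Big(\varphi(1-\delta)+\sqrt d\,\varphi(1/2)\Big)\ge\frac1{4\sqrt d}.$$

In the other direction, let $\chi(a)=1/(1-a)$ on $[1/2,1-\delta]$. Extend $\chi$ to $[0,1]$ by the tangent lines of $1/(1-a)$ at the two endpoints. Then $\chi(0)=0$, $\chi(1)=4\sqrt d$, and all slopes of $\chi$ lie in $[4,4d]$. Convexity of $1/(1-a)$ gives $(1-a)\chi(a)\le1$.

On a ground set of size $L$, put $f(C)=\chi(|C|/L)/(4\sqrt d)$. Any two marginals of $f$ are within a factor $d$ of each other, so $f$ is $d$-submodular. Since $\mathbb E\big||C_a|/L-a\big|\le1/\sqrt L$,
$$\rho_f\le\frac{1+4d/\sqrt L}{4\sqrt d}.$$
Now let $L\to\infty$.

(c) By (9),
$$a\,\varphi'(a)=\mathbb E\sum_{j\in C_a}f\big(j\mid C_a\setminus\{j\}\big)\le k\,\varphi(a).$$
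So $\varphi(a)/a^k$ is nonincreasing, and $\varphi(a)\ge a^k$. Equality holds for $f(C)=\mathbf 1[C=U]$ with $|U|=k$, which is $k$-self-bounding. Finally, $(1-a)a^k$ is maximized at $a=k/(k+1)$, where it equals $k^k/(k+1)^{k+1}$. $\blacksquare$

For $d$-submodular $f$, the binary-signal instance of Theorem 5.1 is $d$-SOS in EFFGK's sense. Hence $4\sqrt d$ is exactly the optimal ex-post ratio for their separable $d$-SOS auctions. Corollary 5.3 also gives the ratio $4\sqrt d$ in their single-parameter settings. This matches, up to a constant, the $\Omega(\sqrt d)$ single-item lower bound of their Theorem 4.2(b).

## 7 Open Problems

- Can $\rho(\mathcal F)$ be guaranteed for all correlated priors when no agent may be paid? Appendix A obtains $\rho(\mathcal F)/4$.
- Theorem 5.1 uses multi-dimensional signals and complementary items. What replaces $\rho(\mathcal F)$ for single-dimensional signals, or for unit-demand agents?
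- Is there a similar formula for classes that are not closed under sums?
- Can the guarantee be made to degrade gradually when a few agents overstate their floors?

## Appendix A: An Auction in Which Only Winners Pay

Collect announcements, floors and bids as in RS-F. Then proceed as follows.

- Draw $\theta$ uniformly from $[0,1/2]$.
- Independently label each $i\in B$ *real* with probability $1/2$, *phantom* with probability $\theta$, and *absent* otherwise. Set $y_i$ to $b_i$, $w_i$ or $\bot$, respectively.
- With probability $1/2$, run a first-price auction on the bids of the real agents.
- Otherwise, run VCG on $y$, and cancel the bundles and payments of the phantoms.

An agent's floor is used only when she receives and pays nothing. So it again has no effect on her own outcome.

**Theorem A.1.** In this auction, each agent pays between 0 and her bid for the bundle she receives. For monotone valuations and any prior, every sincere equilibrium has expected welfare at least $\mathbb E F(w)/4$.

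*Proof.* The payment claim holds for both the first-price auction and VCG.

Fix the true values, the partition, $w$ and $b$. Let $\Phi(\theta)$ be the expectation of $F(y)$ over the labels. Increasing $\theta$ moves probability from absent to phantom, so
$$\Phi'(\theta)=\sum_{i\in B}\mathbb E\big[F(w_i,y_{-i})-F(\bot,y_{-i})\big].$$
Suppose that agent $i$ alone switches her bid to $w_i$. Her utility in the first-price branch is nonnegative. If she is real in the VCG branch, her utility is at least $F(w_i,y_{-i})-F(\bot,y_{-i})$, because her value is at least her floor.

That event has probability $1/4$ and is independent of $y_{-i}$. Since $\theta$ has density 2, the expected deviation utilities sum to at least
$$\frac12\int_0^{1/2}\Phi'(\theta)\,d\theta=\frac{\Phi(1/2)-\Phi(0)}2.$$
The first-price branch alone contributes expected revenue $\Phi(0)/2$. At $\theta=1/2$, each agent is a phantom with probability $1/2$, so $\Phi(1/2)\ge F(w)/2$.

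Thus expected revenue plus the expected deviation utilities is at least $F(w)/4$. The proof concludes as in Theorem 4.1(c). $\blacksquare$
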